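# Variational sets: sharp generic orders of no-gap optimality conditions for composite vector problems of Fredholm type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the order at which optimality conditions expressed by variational sets become necessary and sufficient for a typical problem with $p$ criteria. The objective is $f(x)+S(g(x))$, where $x$ lies in a separable Hilbert space, $f$ and $g$ are $C^\infty$ maps into finite-dimensional spaces, and $S$ is a set-valued map with closed epigraph which carries the constraints. The map $S$ and the ordering cone are globally subanalytic, for instance semialgebraic. We perturb $f$ by a generic linear map and $g$ by a generic constant, and consider all points at which the Hessians of the Lagrangians are Fredholm (no restriction in finite dimensions). At these points local $Q$-minimality is decided at order $p+1$, and every local solution is firm of order $2\lceil p/2\rceil$. Both numbers are optimal for each $p$. In particular, the growth is quadratic for two criteria. For even $m<p$, the values of those solutions which are not firm of order $m$ form a set of Hausdorff dimension at most $p-m-1$, and this bound is attained.

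**Keywords:** Variational sets, no-gap higher-order optimality conditions, local $Q$-minimal solutions, firm solutions, generic linear perturbations.

**Mathematics Subject Classifications** 49J53, 90C29, 90C46, 58K40.

## 1. Introduction

Optimality conditions of arbitrary order are available in nonsmooth vector optimization. The variational sets of Khanh and Tuan [2, 3] provide them under very weak assumptions. Anh, Khanh and Tung [1] built a calculus for these sets and applied them to Benson-proper solutions and to the $Q$-minimal solutions of [4]. Two merits are stressed in [1]: any order can be used, and the gap between necessary and sufficient conditions is small. The sufficient conditions of [1], however, rest on generalized convexity. One would like to know whether the gap closes without convexity, and at which order.

For an individual problem there is no bound. A flat function defeats all conditions of finite order in $x$, and for polynomials the required order can be exponential in the number of variables [5]. Typical problems behave better. For one criterion, second-order conditions have no gap after a generic linear perturbation of the objective and a generic shift of the constraints. This was proved by Spingarn and Rockafellar [6] for smooth programs, and by Drusvyatskiy, Ioffe and Lewis [7] for semialgebraic composite ones.

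For several criteria the solutions form a continuum, and degenerate solutions cannot be perturbed away. The closest result known to us is due to Wan [8, 9]; see also [10]. For a residual set of smooth maps from a compact $n$-manifold into $\mathbb R^p$, local Pareto optimality is decided by the jet of order $\min\{n,p\}+1$. Manifolds with corners are treated in [9]. This theory uses the componentwise order, arbitrary smooth perturbations and a condition of Kuo [11]. For semialgebraic set-valued maps, Hölder subregularity is known with an exponent depending on the map [12].

Here we answer the question for the problems
$$\min\ f(x)+Ax+S(g(x)-b),$$
where $x$ lies in a separable Hilbert space, $f$ and $g$ are $C^\infty$ maps into $\mathbb R^p$ and $\mathbb R^q$, $S$ has closed epigraph, and $S$ and the ordering cone are globally subanalytic. The cone may be nonpolyhedral and even nonconvex, provided it is stable under the addition of a solid convex cone. For generic $(A,b)$, and at all points where the Hessians of the Lagrangians are Fredholm, we prove that the necessary condition of order $p+1$ is sufficient and that the sufficient condition of order $2\lceil p/2\rceil$ is necessary (Theorem 4.1). Neither order can be lowered. In finite dimensions no constraint qualification is needed. The data $f,g$ need not be analytic, and problems of the calculus of variations are covered. We do not treat infinitely many constraints.

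The proof replaces a degenerate point by a polynomial arc and shows that, for generic $(A,b)$, this arc can follow any variation of $(A,b)$ up to flat errors. Differentiation in $A$ then gives an eigenvalue problem of size $p$, and this is the source of both orders. The idea of bounding a degeneracy by deforming it together with a generic projection comes from Mather [13], Ran [14], and Beheshti and Eisenbud [15]. Our Sard-type lemma combines Morse's induction on derivatives [16] with Smale's Fredholm reduction [17]. The reduction of an analytic inequality to finite dimensions follows Simon [18].

Notation and quoted facts are collected below. Section 2 presents the variational sets and the class of problems. Section 3 contains the growth theorem for generic perturbations. Section 4 gives the optimality conditions and the examples showing their sharpness.

In what follows $X$ is a separable real Hilbert space, $Y=\mathbb R^p$ with $p\ge1$, $Z=\mathbb R^q$ with $q\ge0$, and $W=Y\times Z$. The cone $C\subseteq Y$ is closed, pointed and convex, with $\operatorname{int}C\ne\emptyset$. We fix a nonempty open cone $Q\neq Y$ with $Q+C\subseteq Q$. The choice $Q=\operatorname{int}C$ gives weak efficiency. Closed balls are written $B(x,r)$. *Smooth* means $C^\infty$. A smooth map is *flat* at a point if it vanishes there with all its derivatives. For $a\in Y$ and $\ell\in X$ we put $(a\otimes\ell)x=\langle\ell,x\rangle a$.

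A set or map is called *tame* if it is globally subanalytic; semialgebraic sets are tame. Tameness is preserved by Boolean operations, products and projections, and a tame set has a finite Whitney stratification [19]. We also use the following facts.

**(F1)** (Uniformization [20, Theorem 0.1].) A closed subanalytic set is the image of a real analytic manifold under a proper analytic map.

**(F2)** (Curve selection; see [19, 20].) A point in the closure of a semianalytic set is the initial point of an analytic arc which lies in the set for small $s>0$.

**(F3)** (Sard's theorem [21, 3.4.3].) A smooth map between finite-dimensional manifolds sends the set where its rank is at most $j$ to a set of Hausdorff dimension at most $j$.

**(F4)** (Ekeland's principle [22].) If $\psi:X\to[0,\infty)$ is continuous, $\bar x\in X$ and $\sigma>0$, there is $x$ which satisfies $\psi(x)+\sigma\|x-\bar x\|\le\psi(\bar x)$ and minimizes $\psi+\sigma\|\cdot-x\|$.

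## 2. Variational sets and composite problems

Let $F:X\to2^Y$, $(x_0,y_0)\in\operatorname{gr}F$ and $F_+(x)=F(x)+\operatorname{cl}Q$. Constraints are expressed by empty values. The pair $(x_0,y_0)$ is a *local $Q$-minimal solution* [4] if $(F(U)-y_0)\cap-Q=\emptyset$ for some neighborhood $U$ of $x_0$. A trivial necessary condition, automatic when $F(x_0)$ is a singleton, is
$$(F(x_0)-y_0)\cap -Q=\emptyset. \tag{1}$$

**Definition 2.1.** With upper limits in the sense of Kuratowski–Painlevé, put
$$V^1(F,x_0,y_0)=\limsup_{x\to x_0,\ t\to0^+}\frac{F(x)-y_0}{t},\qquad 
\widehat V^m(F,x_0,y_0)=\limsup_{x\to x_0,\ x\ne x_0}\frac{F(x)-y_0}{\|x-x_0\|^m}.$$

The first set is that of [2]. The second is the part of the variational set $V^m(F,x_0,y_0,0,\dots,0)$ of [2] obtained with $t=\|x-x_0\|$. It is contained in $V^1$. Tying $t$ to $x$ is what makes $m$ an order in the variable $x$. For finite-dimensional $X$, the set $\widehat V^m$ is the image of the unit sphere under a derivative of Studniarski's type [23].

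A local $Q$-minimal solution is *firm* (or strict, cf. [24]) *of order $m$* if, for some $c>0$ and all $x$ near $x_0$,
$$d(y_0,F_+(x))\ge c\|x-x_0\|^m. \tag{2}$$

**Proposition 2.1** (Standard Conditions).

(i) *If $(x_0,y_0)$ is a local $Q$-minimal solution, then $F_+(U)\cap(y_0-\operatorname{int}C)=\emptyset$ for some neighborhood $U$ of $x_0$. Consequently $V^1(F_+,x_0,y_0)\cap-\operatorname{int}C=\emptyset$.*

(ii) *Inequality (2) is equivalent to $\widehat V^m(F_+,x_0,y_0)\cap-C=\emptyset$. Together with (1), it implies local $Q$-minimality.*

**Proof.** (i) follows from $\operatorname{cl}Q+\operatorname{int}C=Q+\operatorname{int}C\subseteq Q$.

(ii) The values of $F_+$ are stable under the addition of $C$, and so is $\widehat V^m$. Hence $\widehat V^m$ meets $-C$ exactly when it contains $0$, that is, when (2) fails. Finally, (2) gives $y_0\notin F(x)+Q$ for $x\ne x_0$ near $x_0$. □

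Let $f:X\to Y$ and $g:X\to Z$ be smooth. Let $S:Z\to2^Y$ and $Q$ be tame, and let the graph of $S+\operatorname{cl}Q$ (the epigraph of $S$) be closed. For $\theta=(A,b)$ in the Hilbert space $\Theta=L(X,Y)\times Z$, consider
$$(\mathrm P_\theta)\qquad \min\ F_\theta(x):=f(x)+Ax+S(g(x)-b).$$
Put
$$\varphi_A(x)=(f(x)+Ax,\ g(x)),\qquad K=\{(-y,z)\mid y\in S(z)+\operatorname{cl}Q\},\qquad H_A(x)=\varphi_A(x)-K.$$
The set $K$ is closed and tame, and
$$y\in (F_\theta)_+(x)\iff (y,b)\in H_A(x). \tag{3}$$

Let $\mathcal N$ be the closure of the set of pairs $(\kappa,\zeta)$ such that $\kappa\in K$ and $\zeta$ is a unit Fréchet normal to $K$ at $\kappa$. It is a tame set.

**Definition 2.2.** Let $\theta=(A,b)$ and $w_0=(y_0,b)\in H_A(x_0)$.

(i) A *multiplier* is a vector $\zeta$ with $(\varphi_A(x_0)-w_0,\zeta)\in\mathcal N$ and $D\varphi_A(x_0)^*\zeta=0$. We call $(x_0,y_0)$ a *Fredholm pair* if, for every multiplier $\zeta$, the Hessian of $\langle\zeta,\varphi_A\rangle$ at $x_0$ is a Fredholm operator on $X$.

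(ii) $H_A$ is *open* at the pair if $w_0\in\operatorname{int}H_A(U)$ for every neighborhood $U$ of $x_0$.

(iii) $H_A$ has *growth of order $m$* at the pair if $d(w_0,H_A(x))\ge c\|x-x_0\|^m$ for some $c>0$ and all $x$ near $x_0$.

If $\dim X<\infty$, all pairs are Fredholm.

**Definition 2.3.** Fix any orthonormal basis $(v_i)$ of $\Theta$. A set is *negligible* if it is covered by countably many closed sets, each of which, for some $i$, meets all lines parallel to $v_i$ in null sets. A property is *generic* if it holds outside a negligible set.

Negligible sets are meagre. By Fubini's theorem they have probability zero when the coordinates of $\theta$ are independent and have densities. In finite dimensions they are Lebesgue null.

## 3. Growth under generic linear perturbations

In this section $K$ may be any closed tame subset of $W$. By (F1), $\mathcal N$ is the image of a proper analytic map $\nu\mapsto(\kappa(\nu),\zeta(\nu))$ on an analytic manifold $N$. We fix a countable atlas of $N$ and write $\zeta=(\lambda,\mu)\in Y\times Z$. Then
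$$\langle\zeta(\nu),D\kappa(\nu)\dot\nu\rangle=0\quad\text{for all tangent vectors }\dot\nu. \tag{4}$$
To see this, take a Whitney stratification of $K$. A Fréchet normal is orthogonal to the stratum through its base point. By Whitney's condition (a), the same holds for all pairs in $\mathcal N$. So (4) holds on the interior of the preimage of each stratum. These preimages are finitely many locally closed sets covering $N$, so the union of their interiors is dense. Continuity gives (4).

We shall work with the residuals
$$e=\varphi_A(x)-\kappa(\nu)-(y,b),\qquad \eta=D\varphi_A(x)^*\zeta(\nu).$$
When a pair $(x_0,y_0)$ is under consideration, we take $y=y_0$ and $h=x-x_0$.

### 3.1 Critical arcs

**Definition 3.1.** Let $m\ge1$ be an integer.

(i) An *$m$-critical sequence* at $(x_0,y_0)$ consists of points $(x_n,\nu_n,\tau_n)\in X\times N\times\mathbb R$ with $x_n\to x_0$, $x_n\ne x_0$ and $\tau_n\to0$, along which
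$$\|e\|+\|\eta-\tau h\|+|\tau|\,\|h\|^2=o(\|h\|^m).$$

(ii) Fix an integer $k\ge1$ and a chart of $N$. An *arc* is a tuple $\gamma=(x(\cdot),\nu(\cdot),\tau(\cdot),y)$, where $y\in Y$, the other entries are polynomials in $s$ of degree at most $mk$, the point $\nu(0)$ lies in the chart, and
$$x(s)=\xi+h(s),\quad h(s)=\sum_{i=k}^{mk}h_is^i,\quad h_k\ne0,\quad \tau(0)=0,\quad s^{2k}\tau(s)\equiv0\pmod{s^{mk+1}}.$$
Let $\Phi(\gamma,\theta)$ be the Taylor polynomial of degree $mk$, at $s=0$, of $(e,\eta-\tau h)$ along $\gamma$. The arc is *$m$-critical at $(\xi,y)$* if $\Phi(\gamma,\theta)=0$.

For fixed $m$, $k$ and chart, the arcs form an open subset of a separable Hilbert space, and $\Phi$ is smooth.

**Proposition 3.1** (Selection of Arcs). *If a Fredholm pair has an $m$-critical sequence, then it has an $m$-critical arc $\gamma$. If all $\tau_n$ vanish, one can take $\tau(\cdot)=0$. Moreover, $D_\gamma\Phi(\gamma,\theta)$ has finite-dimensional kernel and closed range.*

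**Proof.** By properness we may assume that $\nu_n\to\nu_0$. Then $\zeta(\nu_0)$ is a multiplier. The corresponding Hessian $T$ is self-adjoint and Fredholm, so it restricts to an isomorphism of $X_1=(\ker T)^\perp$. Let $P$ be the orthogonal projection onto $X_1$.

Replace $\varphi_A$ by its Taylor polynomial of degree $m+1$ at $x_0$. This changes $e$ and $\eta$ by $O(\|h\|^{m+1})$, so it affects neither critical sequences nor critical arcs at the pair. Now
$$(x,\nu,\tau)\mapsto\big((I-P)x,\ P(\eta-\tau h),\ \nu,\ \tau\big)$$
is a local analytic diffeomorphism at $(x_0,\nu_0,0)$, by the analytic inverse function theorem. Hence $\Sigma=\{P(\eta-\tau h)=0\}$ is a finite-dimensional analytic manifold near this point. Changing $x_n$ by $O(\|\eta-\tau h\|)=o(\|h\|^m)$, we can move the sequence into $\Sigma$. It remains $m$-critical, because the residuals are locally Lipschitz.

The set of points of $\Sigma\times\mathbb R$ satisfying
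$$\|e\|^2+\|\eta-\tau h\|^2+\tau^2\|h\|^4<\epsilon\|h\|^{2m},$$
where $\epsilon$ is the last coordinate, is semianalytic. Its closure contains $(x_0,\nu_0,0,0)$. Take an analytic arc as in (F2) and let $k$ be the order of $h$ along it. This order is finite because the inequality is strict. Then $e$, $\eta-\tau h$ and $\tau\|h\|^2$ have order greater than $mk$. Truncation at degree $mk$ gives $\gamma$. If all $\tau_n$ vanish, we omit the variable $\tau$ throughout.

For the last assertion, return to the original $\varphi_A$. Vary only $\xi,h_k,\dots,h_{mk}$, which make up a subspace of finite codimension. Keep only the coefficients of $s^0,s^k,\dots,s^{mk}$ in $\eta-\tau h$. The resulting operator is block triangular with $T$ on the diagonal, hence Fredholm. So $D_\gamma\Phi$ is bounded below on a closed subspace of finite codimension. □

### 3.2 Deformation of arcs

In the next lemma $\Phi:\Omega\to E'$ is any smooth map, where $E,E'$ are separable Hilbert spaces and $\Omega\subseteq E\times\Theta$ is open. A zero $(\gamma,\theta)$ is *admissible* if $D_\gamma\Phi$ has finite-dimensional kernel and closed range there. A *sheet of dimension $j$* is a smooth map $\Gamma$ from an open subset of $\mathbb R^j\times\Theta$ into $E$ with $(\Gamma(t,\theta),\theta)\in\Omega$. We put $\Phi_\Gamma(t,\theta)=\Phi(\Gamma(t,\theta),\theta)$.

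**Lemma 3.2** (Flat Sheets). *There are countably many sheets with the following property. For generic $\theta$, every admissible zero $(\gamma,\theta)$ can be written as $\gamma=\Gamma(t,\theta)$, where $\Gamma$ is one of these sheets and $\Phi_\Gamma$ is flat at $(t,\theta)$.*

**Proof.** At an admissible zero, project $\Phi$ onto the range of $D_\gamma\Phi$ and apply the implicit function theorem. This shows that all nearby zeros lie on one sheet. By separability, countably many sheets contain all admissible zeros. It therefore suffices to prove the assertion for all zeros lying on a given sheet $\Gamma$. We use induction on its dimension $j$.

Let $\mathcal F$ be the countable family formed by the coordinates of $\Phi_\Gamma$ in an orthonormal basis of $E'$, and by their iterated derivatives in the variables $t_1,\dots,t_j$ and the directions $v_i$. Suppose that $\Phi_\Gamma$ vanishes at $(t,\theta)$ but is not flat there. Some member of $\mathcal F$ is then nonzero at this point. Taking one of least order, we find $\psi\in\mathcal F$ with $\psi(t,\theta)=0$ and $D\psi(t,\theta)\ne0$.

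The set $\{\psi=0,\ D_t\psi\ne0\}$ is empty if $j=0$. Otherwise it is covered by countably many graphs expressing one coordinate of $t$ through the others and $\theta$. These give sheets of dimension $j-1$, to which the induction hypothesis applies.

The remaining points lie in the sets
$$B_{\psi,i}=\{\psi=0,\ D_t\psi=0,\ \partial_{v_i}\psi\ne0\}.$$
Each $B_{\psi,i}$ is a countable union of closed sets on which $t$ is bounded, and the projections of these sets to $\Theta$ are closed. Restrict $\psi$ to the parameters $\bar\theta+\rho v_i$, $\rho\in\mathbb R$. Then $\{\psi=0,\ \partial_\rho\psi\ne0\}$ is a smooth hypersurface in $\mathbb R^{j+1}$, and the points of $B_{\psi,i}$ are critical points of the function $\rho$ on it. By (F3) the critical values form a null set. Thus the projection of $B_{\psi,i}$ is negligible. □

The next result is the core of the paper.

**Proposition 3.3** (Deformable Arcs). *Let $m=p$. Let $\theta'\mapsto\gamma(\theta')$ be a smooth family of arcs near $\theta=(A,b)$ such that $\Phi(\gamma(\theta'),\theta')$ is flat at $\theta$. Put $x_0=\xi(\theta)$ and $y_0=y(\theta)$.*

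(i) *The polynomial $\tau$ of the arc $\gamma(\theta)$ is not zero.*

(ii) *If $p$ is even, then $H_A$ is open at $(x_0,y_0)$.*

**Proof.** *Step 1: an eigenvalue relation.* Denote by a dot the derivative with respect to $\theta'$ in a direction $(\dot A,\dot b)$, with $s$ fixed. By (4),
$$\langle\zeta,\dot e\rangle=\langle\eta,\dot x\rangle+\langle\lambda,\dot Ax-\dot y\rangle-\langle\mu,\dot b\rangle .$$
The Taylor coefficients of $\dot e$ and of $\eta-\tau h$ up to degree $pk$ are flat at $\theta$. Also $\tau\langle h,\dot h\rangle$ is divisible by $s^{2k}\tau$. Therefore
$$\langle\lambda,\dot Ax-\dot y\rangle-\langle\mu,\dot b\rangle+\tau\langle h,\dot\xi\rangle\equiv0\pmod{s^{pk+1}}. \tag{5}$$
This congruence is exact at $\theta$. At nearby $\theta'$ it holds with errors in the coefficients which are flat at $\theta$. Unless stated otherwise, we work at $\theta$.

Taking $s=0$ and $\dot A=0$, we see that $\lambda(0)=0$ would force $\mu(0)=0$. Since $\|\zeta\|=1$, we have $\lambda(0)\neq0$.

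For $\ell\in X$ define an endomorphism of $Y$, depending on $\theta'$ but not on $s$, by
$$M_\ell a=Dy\,(a\otimes\ell,0)-\langle\ell,\xi\rangle a.$$
For $(\dot A,\dot b)=(a\otimes\ell,0)$, relation (5) becomes
$$\langle\lambda,M_\ell a\rangle\equiv\langle\ell,h\rangle\langle\lambda,a\rangle+\tau\langle h,D\xi\,(a\otimes\ell,0)\rangle\pmod{s^{pk+1}}. \tag{6}$$

Put $M=M_{h_k}$ and $t(s)=\langle h_k,h(s)\rangle$. The order of $t(s)$ is exactly $k$. We shall use the following observation twice.

$(*)$ If $R(t)$ is a polynomial $p\times p$ matrix whose determinant is a nonzero polynomial of degree $d$, then $R(t(s))^{\mathsf T}\lambda(s)\not\equiv0\pmod{s^{dk+1}}$.

Indeed, otherwise multiplication by the adjugate matrix gives $\det R(t(s))\,\lambda(s)\equiv0$. But $\lambda(0)\ne0$, and $\det R(t(s))$ has order at most $dk$.

If $\tau=0$, then (6) contradicts $(*)$ for $R(t)=M-tI$. This proves (i).

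*Step 2: nilpotency.* From now on $p$ is even. Since $\tau h\equiv0\pmod{s^{(p-1)k+1}}$, iteration of (6) gives
$$\langle\lambda,M_{\ell_1}\cdots M_{\ell_j}a\rangle\equiv\langle\ell_1,h\rangle\cdots\langle\ell_j,h\rangle\langle\lambda,a\rangle\pmod{s^{(p-1)k+1}}. \tag{7}$$
We claim that
$$\langle\lambda,a\rangle\not\equiv0\pmod{s^{(p-1)k+1}}\quad\text{for all }a\ne0. \tag{8}$$
Complete $a$ to a basis $a,a_2,\dots,a_p$. The matrix with columns $a,(M-tI)a_2,\dots,(M-tI)a_p$ has a determinant of degree exactly $p-1$. If (8) failed, then (7) with $j=1$ would contradict $(*)$.

For $j=p$ the right-hand side of (7) vanishes. By (8), every product of $p$ operators $M_\ell$ is zero. If $\langle\ell,h_k\rangle\ne0$, then (7) with $j=p-1$ and $a=\lambda(0)$ shows that $M_\ell^{p-1}\ne0$. Such an $M_\ell$ has rank $p-1$. Choose $a_*\ne0$ in the range of $M^{p-1}$. Then $M_\ell a_*=0$ for all $\ell$.

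Consider the quadratic form $\mathsf q(\ell)=\langle\ell,D\xi\,(a_*\otimes\ell,0)\rangle$ on $X$. Write (6) for $a=a_*$ and $\ell=h_i$, multiply by $s^i$, and sum over $i\ge k$. This yields
$$\|h\|^2\langle\lambda,a_*\rangle+\tau\,\mathsf q(h)\equiv0\pmod{s^{(p+1)k+1}}.$$
By (8), the first term has order at most $(p+1)k$. Hence $\mathsf q$ is not identically zero. Fix $\ell$ with $\mathsf q(\ell)\ne0$ and $\langle\ell,h_k\rangle\ne0$. Then $\ker M_\ell=\mathbb Ra_*$.

Property (8) says that a linear map on $Y$ is injective. So this map is bounded below uniformly for $\theta'$ near $\theta$. At such $\theta'$, relation (7) holds up to flat errors. It follows that $M_\ell(\theta')^p=O(\|\theta'-\theta\|^n)$ for every $n$. The eigenvalues of $M_\ell(\theta')$ satisfy the same estimates. Thus, for bounded $\rho$ and every $n$,
$$\det(M_\ell(\theta')-\rho I)=\rho^p+O(\|\theta'-\theta\|^n). \tag{9}$$

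*Step 3: openness.* For $u=(a,z)\in W$ near $0$, let $\theta'=(A+a\otimes\ell,\ b+z)$. Using the arc $\gamma(\theta')$, put
$$\beta(u)=\langle\ell,\xi\rangle,\qquad \omega(u)=\varphi_A(\xi)-\kappa(\nu(0)).$$
Then $\omega(u)\in H_A(\xi(\theta'))$ and $\omega(0)=w_0$. It suffices to show that $\omega$ maps each neighborhood of $0$ onto a neighborhood of $w_0$.

Since the value of $e$ at $s=0$ is flat at $\theta$,
$$\omega(u)+\beta(u)(a,0)=(y(\theta'),\,b+z)+\text{a map flat at }0. \tag{10}$$
Define
$$\Psi(u,\rho)=\big(\omega(u)-\rho(a,0),\ \beta(u)+\rho\big)\in W\times\mathbb R.$$
The substitution $t=\beta(u)+\rho$ has Jacobian $1$. By (10), it turns $\Psi$ into $(u,t)\mapsto(y(\theta')-ta,\ b+z,\ t)$, up to a flat term in $u$. We have $D_ay-tI=M_\ell(\theta')-\rho I$. Hence (9) gives, for every $n$,
$$\det D\Psi(u,\rho)=\rho^p+O(\|u\|^n). \tag{11}$$

By (10), $D\omega(0)(\dot a,\dot z)=(M_\ell\dot a+D_by\,\dot z,\ \dot z)$. Its kernel is spanned by $(a_*,0)$, and $D\beta(0)(a_*,0)=\mathsf q(\ell)\ne0$. So $\Psi(\cdot,0)$ is an immersion at $0$. Choose coordinates near $\Psi(0,0)$ in which $\Psi(u,0)$ is the point $(u,0)$, and write $\Psi=(\Psi_1,\Psi_2)$ in them.

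The map $\Xi(u,\rho)=(\Psi_1(u,\rho),\rho)$ is a local diffeomorphism fixing the points with $\rho=0$. We have $\Psi\circ\Xi^{-1}(u,\rho)=(u,J(u,\rho))$ with $J(u,0)=0$. By (11),
$$\partial_\rho J(u,\rho)=\alpha(u,\rho)\rho^p+O\big((\|u\|+|\rho|)^{p+1}\big),$$
where $\alpha$ is smooth and $\alpha(0,0)\ne0$. Since $\Psi_1(0,\rho)=O(|\rho|)$, integration gives
$$\Psi_2(0,\rho)=J(\Psi_1(0,\rho),\rho)=\frac{\alpha(0,0)}{p+1}\,\rho^{p+1}+O(|\rho|^{p+2}).$$

In the original coordinates, $\Psi(0,\rho)=(w_0,\beta(0)+\rho)$. As $p+1$ is odd, the last of the new coordinates has opposite signs at the ends of the segment $\{w_0\}\times[\beta(0)-\epsilon,\beta(0)+\epsilon]$, for every small $\epsilon>0$. The same is true when $w_0$ is replaced by any sufficiently close $w$. The corresponding segment then contains a point $\Psi(u,0)$, which means that $w=\omega(u)$. This $u$ is as small as we wish when $\epsilon$ and $\|w-w_0\|$ are small. □

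### 3.3 The growth theorem

We first record how normals arise from (F4). Suppose that $x$ minimizes $d(w,H_A(\cdot))+\chi+\sigma\|\cdot-x\|$, that $\chi$ is differentiable at $x$, and that $\delta:=d(w,H_A(x))>0$. Let $\kappa$ be a point of $K$ nearest to $\varphi_A(x)-w$. Then $\zeta=(\varphi_A(x)-w-\kappa)/\delta$ is a unit Fréchet normal at $\kappa$. The function $\|\varphi_A(\cdot)-w-\kappa\|$ majorizes $d(w,H_A(\cdot))$, agrees with it at $x$, and is differentiable there. Hence some $\nu\in N$ satisfies
$$\|\varphi_A(x)-\kappa(\nu)-w\|=\delta,\qquad\|\eta+\nabla\chi(x)\|\le\sigma. \tag{12}$$

The following inequality is a nonsmooth counterpart of Kuo's condition [11]: for some $c_0>0$,
$$\|e\|+\|\eta\|\ge c_0\|x-x_0\|^p\quad\text{for all }x\text{ near }x_0\text{ and all }\nu\in N. \tag{13}$$

**Lemma 3.4** (Alternative). *Let $\varphi_A$ be merely of class $C^1$, and let (13) hold at $(x_0,y_0)$. Then either $H_A$ has growth of order $p+1$ at this pair, or there are $c>0$ and $x_n\to x_0$, with $r_n=\|x_n-x_0\|>0$, such that*
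$$B(w_0,cr_n^{p+1})\subseteq H_A\big(B(x_n,r_n/2)\big). \tag{14}$$

**Proof.** Put $c=2^{-p-3}c_0$. If the growth fails, there are $x_n\to x_0$ with $r_n>0$ and $d(w_0,H_A(x_n))\le cr_n^{p+1}$. Let $n$ be large and $w\in B(w_0,cr_n^{p+1})$. Apply (F4) to $d(w,H_A(\cdot))$ with $\bar x=x_n$ and $\sigma=4cr_n^p$. We get $x\in B(x_n,r_n/2)$ with $d(w,H_A(x))\le2cr_n^{p+1}$. If this distance were positive, (12) would give
$$\|e\|+\|\eta\|\le3cr_n^{p+1}+4cr_n^p<c_0(r_n/2)^p,$$
contrary to (13). Thus $w\in H_A(x)$. □

**Theorem 3.5.** *For generic $\theta$ the following assertions hold.*

(i) *Inequality (13) holds at every Fredholm pair.*

(ii) *At every Fredholm pair, $H_A$ is open or has growth of order $2\lceil p/2\rceil$.*

(iii) *Let $m$ be even, $2\le m<p$. Consider the Fredholm pairs $(x_0,y_0)$ at which $H_A$ is not open and does not have growth of order $m$. Their values $y_0$ form a set of Hausdorff dimension at most $p-m-1$.*

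**Proof.** Apply Lemma 3.2 to the countably many maps $\Phi$ of Definition 3.1, and take $\theta$ outside all the resulting negligible sets.

(i) If (13) fails, there is a $p$-critical sequence with $\tau_n=0$. By Proposition 3.1 there is a $p$-critical arc with $\tau=0$, and it is an admissible zero of $\Phi$. It equals $\Gamma(t,\theta)$ for a sheet with $\Phi_\Gamma$ flat at $(t,\theta)$. The family $\Gamma(t,\cdot)$ contradicts Proposition 3.3(i).

(ii), (iii) Consider a Fredholm pair at which $H_A$ is not open. Then (14) is impossible, so there is growth of order $p+1$. This proves (ii) for odd $p$. It also shows that $\delta(x):=d(w_0,H_A(x))$ is positive for $x\neq x_0$ near $x_0$.

Let $m$ be even, $2\le m\le p$, and suppose that growth of order $m$ fails. Take $\bar x_n\to x_0$ with $r_n=\|\bar x_n-x_0\|>0$ and $\delta(\bar x_n)=o(r_n^m)$. Put
$$\chi_n(x)=4\delta(\bar x_n)\big(\|x-x_0\|/r_n-1\big)^2.$$
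Apply (F4) to $\delta+\chi_n$ at $\bar x_n$ with $\sigma=r_n^{m+1}$. The resulting points satisfy
$$r_n/2\le\|x_n-x_0\|\le3r_n/2,\qquad 0<\delta(x_n)\le\delta(\bar x_n).$$
Moreover, $\nabla\chi_n(x_n)=-\tau_n(x_n-x_0)$ with $|\tau_n|\le8\delta(\bar x_n)/r_n^2=o(r_n^{m-2})$. By (12) we obtain an $m$-critical sequence. As in (i), the pair has an $m$-critical arc $\Gamma(t,\theta)$ with $\Phi_\Gamma$ flat at $(t,\theta)$.

Let $y_\Gamma$ be the last component of $\Gamma$. We claim that
$$\operatorname{rank}D_ty_\Gamma(t,\theta)\le p-m-1. \tag{15}$$
Otherwise there is an orthogonal splitting $Y=Y_1\oplus Y_2$ with $\dim Y_1=m$ and with $Y_2$ contained in the range of $D_ty_\Gamma$. By the implicit function theorem we can choose $t$, smoothly in $\theta'$ and in a new parameter $b_2\in Y_2$, so that the $Y_2$-component of $y_\Gamma(t,\theta')$ equals $b_2$. Now keep the $Y_2$-component of $A$ fixed, absorbing it into the data, and write $W=Y_1\times(Y_2\times Z)$. We obtain a family as in Proposition 3.3, with $Y_1$ in place of $Y$ and $Y_2\times Z$ in place of $Z$. Since $\dim Y_1=m$ is even, $H_A$ is open at the pair. This contradiction proves (15).

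For $m=p$, inequality (15) is absurd, which proves (ii) for even $p$. For $m<p$, assertion (iii) follows from (15) and (F3), because there are only countably many sheets. □

## 4. Applications: no-gap optimality conditions in nonsmooth vector optimization

We return to $(\mathrm P_\theta)$, under the assumptions of Section 2.

### 4.1. Optimality conditions for $Q$-minimal solutions

**Theorem 4.1.** *Put $m_p=2\lceil p/2\rceil$. For generic $\theta=(A,b)$ the following holds, with $F=F_\theta$. At every Fredholm pair $(x_0,y_0)\in\operatorname{gr}F$ satisfying (1), the assertions below are equivalent.*

(i) *$(x_0,y_0)$ is a local $Q$-minimal solution of $(\mathrm P_\theta)$.*

(ii) *$V^1(F_+,x_0,y_0)\cap-\operatorname{int}C=\emptyset$.*

(iii) *$\widehat V^{p+1}(F_+,x_0,y_0)\cap-\operatorname{int}C=\emptyset$.*

(iv) *$\widehat V^{m_p}(F_+,x_0,y_0)\cap-C=\emptyset$, that is, $(x_0,y_0)$ is firm of order $m_p$.*

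(v) *$d((y_0,b),H_A(x))\ge c\|x-x_0\|^{m_p}$ for some $c>0$ and all $x$ near $x_0$, feasible or not.*

*Moreover, the truth or falsity of (i) is unchanged when $f$ and $g$ are replaced by any $C^{p+1}$ maps with the same Taylor polynomials of degree $p+1$ at $x_0$.*

**Proof.** Take $\theta$ as in Theorem 3.5, so that (13) holds at the pair. The implications (i) ⇒ (ii) ⇒ (iii) follow from Proposition 2.1(i) and $\widehat V^{p+1}\subseteq V^1$.

Assume (iii), and suppose that (14) holds. Choose $v\in\operatorname{int}C$ with $\|v\|\le c$. By (3) there are $x_n'$ with
$$y_0-r_n^{p+1}v\in F_+(x_n'),\qquad r_n/2\le\|x_n'-x_0\|\le3r_n/2.$$
Passing to a subsequence, we find a negative multiple of $v$ in $\widehat V^{p+1}(F_+,x_0,y_0)$, contrary to (iii). By Lemma 3.4, $H_A$ therefore has growth of order $p+1$. By (3),
$$d(y_0,F_+(x))\ge d((y_0,b),H_A(x)). \tag{16}$$
So this growth implies (i), by Proposition 2.1(ii).

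Assume (i). By Proposition 2.1(i) and (3), $H_A$ is not open at the pair. Theorem 3.5(ii) gives (v). The implications (v) ⇒ (iv) ⇒ (i) follow from (16) and Proposition 2.1(ii).

For the last assertion, the first two paragraphs show the following for any $C^1$ data satisfying (1) and (13): assertion (i) is equivalent to growth of order $p+1$. The replacement changes $\varphi_A$ by $o(\|x-x_0\|^{p+1})$ and $D\varphi_A$ by $o(\|x-x_0\|^p)$. It thus preserves (1), (13), and the presence or absence of this growth. □

**Theorem 4.2.** *For generic $\theta$ and every even $m$ with $2\le m<p$, consider the local $Q$-minimal solutions $(x_0,y_0)$ which are Fredholm pairs and are not firm of order $m$. Their values $y_0$ form a set of Hausdorff dimension at most $p-m-1$.*

**Proof.** At such a pair $H_A$ is not open, and by (16) it does not have growth of order $m$. Apply Theorem 3.5(iii). □

**Corollary 4.3** (Conic Programs). *Let $\dim X<\infty$, let $f,g$ be smooth, and let $C$ and a closed cone $D\subseteq Z$ be semialgebraic. For almost every $(A,b)$, each local weak solution $x_0$ of*
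$$\min\ f_A(x):=f(x)+Ax\quad\text{s.t.}\quad g(x)-b\in-D$$
*satisfies, for some $c>0$ and all $x$ near $x_0$,*
$$d\big(f_A(x)-f_A(x_0),-C\big)+d\big(g(x)-b,-D\big)\ge c\|x-x_0\|^{2\lceil p/2\rceil}.$$

**Proof.** Take $Q=\operatorname{int}C$, with $S(z)=\{0\}$ on $-D$ and $S(z)=\emptyset$ elsewhere. Then $K=-(C\times D)$, and Theorem 4.1(v) applies. □

Equality, inequality, second-order cone and semidefinite constraints are all included.

**Remark 4.1.** Consider the problem of [1], namely $\min F(x)$ subject to $G(x)\cap-D\ne\emptyset$, with finite-dimensional spaces and tame data. Let $S$ be the restriction of $F$ to the feasible set, and suppose that its epigraph is closed. For $f=0$ and $g=\mathrm{id}$, a change of $b$ only translates the graph of $F_\theta$. Hence the equivalence of (i)–(iv) in Theorem 4.1 holds for $S+A$, for almost every $A$. Here the constraints are not perturbed, and neither convexity nor a constraint qualification is assumed.

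**Example 4.1** (Infinite Dimensions). Let $X=H^1_0(0,1)$, $C=\mathbb R^p_+$, $Q=\operatorname{int}C$, and
$$f_i(x)=\int_0^1\Big(\frac{\alpha_i}2\,x'(t)^2+L_i(t,x(t))\Big)dt,\qquad g_j(x)=\int_0^1G_j(t,x(t))\,dt,$$
with $\alpha_i>0$ and arbitrary smooth $L_i,G_j$. Since $K-(C\times\{0\})\subseteq K$, each multiplier $(\lambda,\mu)$ has $\lambda\in\mathbb R^p_+$. The embedding of $X$ in $C[0,1]$ is compact, so the Hessian is $\langle\lambda,\alpha\rangle I$ plus a compact operator. A pair is therefore Fredholm whenever no multiplier has $\lambda=0$, which is the usual normality condition. When $q=0$ all pairs are Fredholm. In particular, for two such unconstrained functionals and generic $A$, every local weak solution is firm of order $2$ in the $H^1$ norm.

We do not know whether the Fredholm assumption can be removed in infinite dimensions. The perturbation cannot be removed.

**Example 4.2** (The Gap without Perturbation). Let $X=Y=\mathbb R$, $C=\mathbb R_+$, $Q=\operatorname{int}C$, and $F(x)=\{-e^{-1/x^2}\}$ with $F(0)=\{0\}$. Then $\widehat V^m(F_+,0,0)=\mathbb R_+$ for all $m$, but $(0,0)$ is not a local solution.

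### 4.2. Sharpness, and Benson-proper solutions

Recall that $(x_0,y_0)$ is a local Benson-proper solution (see [1]) if $\operatorname{clcone}(F(U)+C-y_0)\cap-C=\{0\}$ for some neighborhood $U$ of $x_0$. Such a pair is a local weak solution, so Theorems 4.1 and 4.2 apply to it with $Q=\operatorname{int}C$. Properness does not improve the order of firmness.

**Theorem 4.4.** *Let $p\ge1$, $X=\mathbb R^p$ and $Q=\operatorname{int}C$. For each assertion below there is a polynomial map $f$ such that the assertion holds for $F(x)=\{f(x)+Ax\}$ and all $A$ near $0$.*

(i) *Some local Benson-proper solution is not firm of any order less than $2\lceil p/2\rceil$.*

(ii) *For a given even $m$ with $2\le m<p$, the values of the local Benson-proper solutions which are not firm of order $m$ contain a manifold of dimension $p-m-1$.*

(iii) *Some pair which is not a local weak solution satisfies $\widehat V^{j}(F_+,x_0,y_0)\cap-\operatorname{int}C=\emptyset$ for all $j\le p$.*

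**Proof.** Choose linear coordinates $(y',y_p)\in\mathbb R^{p-1}\times\mathbb R$ in $Y$ such that $(0,1)\in\operatorname{int}C$ and $C\subseteq\{y_p\ge\|y'\|\}$. For $1\le l\le p$ and $\epsilon=\pm1$, take Morin's normal form [25]
$$f(u,t)=\Big(u,\ \epsilon t^{l+1}+\sum_{i=1}^{l-1}u_it^i\Big),\qquad(u,t)\in\mathbb R^{p-1}\times\mathbb R.$$

Let $A$ be small, and let $v$ denote the first $p-1$ components of $f+A$. Then $(v,t)$ are linear coordinates in $X$, and $u=Bv+td$ with $B$ near $I$ and $d$ near $0$. The last component $\psi(v,t)$ of $f+A$ is a polynomial in $t$ with leading term $\epsilon t^{l+1}$. Its coefficient of $t^l$ is small and independent of $v$. For $1\le i<l$, its coefficient of $t^i$ is $(Bv)_i$ plus a small constant.

Hence there are a small $t_0$ and an affine subspace of dimension $p-l$, passing near $0$, whose points $v_0$ satisfy
$$\psi(v_0,t)-\psi(v_0,t_0)=\epsilon(t-t_0)^{l+1}.$$
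Near the origin $\|D_v\psi\|\le1/2$. Let $x_0=(v_0,t_0)$ with $v_0$ small, and $y_0=(f+A)(x_0)$. For $x=(v,t)$ near $x_0$,
$$\Delta:=(f+A)(x)-y_0=\big(v-v_0,\ \epsilon(t-t_0)^{l+1}+R\big),\qquad|R|\le\tfrac12\|v-v_0\|. \tag{17}$$

(i), (ii) Let $\epsilon=1$ and let $l$ be odd. By (17), $\Delta$ lies in the closed cone $C_1=\{y_p\ge-\|y'\|/2\}$. We have $C_1+C\subseteq C_1$ and $C_1\cap-C=\{0\}$. So $(x_0,y_0)$ is a local Benson-proper solution. On the line $v=v_0$ we have $d(y_0,F_+(x))\le|t-t_0|^{l+1}$, so it is not firm of any order less than $l+1$. Take $l=2\lceil p/2\rceil-1$ for (i), and $l=m+1$ for (ii).

(iii) Let $\epsilon=-1$ and $l=p$. For $v=v_0$ and $t>t_0$ we have $\Delta\in-\operatorname{int}C$, so the pair is not a local weak solution. If $\Delta\in-C$, then (17) gives $\|v-v_0\|\le2|t-t_0|^{p+1}$, and hence $\Delta=O(\|x-x_0\|^{p+1})$. On the other hand, a point of $\widehat V^j(F_+,x_0,y_0)\cap-\operatorname{int}C$ would give $x_n\to x_0$, $x_n\ne x_0$, with $\Delta_n\in-C$ and with the last component of $\Delta_n$ at most $-c\|x_n-x_0\|^j$, for some $c>0$. This is impossible for $j\le p$. □

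Since a nonempty open set is not negligible, the orders $p+1$ and $2\lceil p/2\rceil$ in Theorem 4.1 and the dimension bound in Theorem 4.2 are optimal for every number of criteria.
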